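# Following the Leader Is Exactly Optimal: Good Arm Identification by Reward Maximization at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit experiment can be run to collect reward or to reach a conclusion, and the two aims usually call for different sampling rules. Cho et al. (2025) argued that they agree for good arm identification (GAI), to first order as the error probability $\delta$ vanishes. We show that they can agree *exactly*, for every number of arms and every $\delta$. We measure speed on instances whose good arms have a target mean $\theta$ and whose other arms lie at the threshold $\xi$, and study follow the leader (FTL), which pulls the arm with the largest $e$-value.

For Brownian rewards with a minority of good arms, FTL minimizes the expected identification time and the regret simultaneously, and both minima have closed forms. The case of one good arm settles the optimal scanning conjecture of Posner and Rumsey (1966) and Zigangirov (1966), left open by Ernst, Rogers and Zhou (2020). For nonparametric, nonstationary rewards in $[0,1]$ with $\theta+\xi=1$, every $\delta$-correct procedure is dominated by one that samples with FTL. For other thresholds, a blocked version of FTL is minimax optimal up to a factor that tends to one with the gap, uniformly in the number of arms and in $\delta\le1/4$.

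## 1 Introduction

In a multi-armed bandit, a learner repeatedly chooses one of $K$ arms and observes a reward. *Reward maximization* asks for small regret. *Pure exploration* asks for a reliable statement about the arm means after few samples. For best arm identification these objectives conflict (Bubeck et al., 2011).

In *good arm identification* (Kano et al., 2019), the learner only has to certify an arm whose mean exceeds a threshold $\xi$. Cho et al. (2025) paired a regret-minimizing policy with an anytime-valid test for this task. They obtained the minimax coefficient of $\log(1/\delta)$ in the stopping time, and concluded that finding one good arm need not cost any reward.

The limit $\delta\to0$ says little about the sampling rule, because it ignores the time spent searching for the arm to certify. At usual confidence levels that search can dominate. With 20 Brownian arms and $\delta=0.05$, the first-order term is $3.0$ units of information, while the optimal cost is $22.4$ (Section 6). We therefore ask whether a reward-maximizing rule is optimal for identification when $K$ and $\delta$ are fixed.

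This question is sixty years old. Posner and Rumsey (1966) and Zigangirov (1966) considered $K$ Brownian motions, one of which has a larger drift. They proposed always observing the one most likely to have it, which is also the reward-maximizing choice. Ernst et al. (2020) showed that this rule can be suboptimal for identification under a nonuniform prior. They recorded the original case, a uniform prior, as open,, and we know of no later resolution.

**Contributions.** We prove three results.

1. In the nonparametric model of Cho et al., with target mean $\theta=1-\xi$, FTL procedures dominate all $\delta$-correct procedures (Theorem 1). For testing whether a good arm exists, the domination holds for the whole distribution of the stopping time.
2. In the Brownian model we prove the scanning conjecture, and extend it to any number $G\le K/2$ of good arms and to all procedures with error probability at most $\delta$ (Theorem 2). When $G<K/2$, *every* optimal procedure follows the leader.
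3. For arbitrary $\xi<\theta$ we bound the minimax time on both sides, and show that blocked FTL is optimal up to a factor $1+O((\theta-\xi)^{2/3})$ (Theorem 3).

As in the theorem of Wald and Wolfowitz (1948), exact optimality concerns instances with two specified mean values. In Theorems 1 and 3, error control holds for all mean vectors.

**Outline.** Section 2 discusses earlier work and Section 3 states the problem. Section 4 describes the tests. Section 5 gives the sampling rule and the theorems, and Section 6 evaluates the formulas. All proofs are in Appendix B.

## 2 Related Work

Three lines of work are relevant: sample complexity bounds, exactly optimal search, and bandits with known mean values.

**Sample Complexity of Pure Exploration.** Optimal coefficients of $\log(1/\delta)$ are known in great generality (Garivier and Kaufmann, 2016; Degenne and Serré, 2026). Sandoval et al. (2026) study rejection times for multi-armed tests by betting. At fixed $\delta$, the best bounds for finding one good arm match up to logarithmic factors (Katz-Samuels and Jamieson, 2020; Li and Cheung, 2026). For best arm identification they match up to constant factors (Aronow et al., 2026; Yao et al., 2026). These results cover more mean vectors than ours, but they do not identify an optimal sampling rule at a given $\delta$.

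**Exactly Optimal Search.** The mean time of FTL with one good Brownian arm was computed by Posner and Rumsey and by Zigangirov. Our contribution there is the matching lower bound. Optimality proofs were proposed by Zigangirov and by Klimko and Yackel (1975); see Ernst et al. (2020) for their status. Castañon (1995) obtained exactly optimal index rules for a fixed horizon, given that exactly one arm is good. With an infinite supply of independent arms, exact solutions are due to Lai et al. (2011) and Chandrasekaran and Karp (2014). Here the supply is finite, so evidence against one arm changes the prospects of all the others.

**Reward Maximization with Known Mean Values.** The optimality of myopic play for cumulative reward goes back to Feldman (1962) and Rodman (1978). Our proof of Theorem 1 builds on their induction, which interchanges consecutive pulls. The new ingredient is a stronger induction hypothesis that survives optimal stopping. The swap argument in the proof of Theorem 2 is standard (e.g., Simchowitz et al., 2017). We combine it with a special function in the manner of Burkholder (1984).

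## 3 Problem Formulation

There are $K\ge2$ arms. At time $t$ the learner pulls $A_t$ and observes $X_t\in[0,1]$. Let $\mathcal F_t$ contain the observations and the learner's randomization up to time $t$. Following Cho et al., we assume only that
$$\mathbb E[X_t\mid\mathcal F_{t-1},A_t=a]=\mu_a .$$
The reward distributions may otherwise depend on time and on the past. We write $\mathcal P(\boldsymbol\mu)$ for the set of such instances. Arm $a$ is *good* if $\mu_a>\xi$ and *bad* otherwise.

A *procedure* consists of a sampling rule, a stopping time $\tau\le\infty$, and an arm $\hat a$ that is labeled good at time $\tau$.

**Definition 1 (Error Control).** A procedure is *$\delta$-correct* if $P(\tau<\infty,\ \mu_{\hat a}\le\xi)\le\delta$ on every instance $P$. It is a *level-$\delta$ test* if $P(\tau<\infty)\le\delta$ on every instance with no good arm.

Every $\delta$-correct procedure is a level-$\delta$ test. Any algorithm with the error control of Cho et al., stopped at its first good label, is $\delta$-correct.

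**Worst-Case Stopping Time.** Fix $0<\xi<\theta<1$. For $S\subseteq[K]$, let $\boldsymbol\mu^S$ equal $\theta$ on $S$ and $\xi$ elsewhere. For $1\le G\le K$, put
$$\mathcal P_G=\bigcup_{|S|=G}\mathcal P(\boldsymbol\mu^S),\qquad \mathcal T_G(\tau)=\sup_{P\in\mathcal P_G}\mathbb E_P[\tau].$$
The regret at horizon $n$ on these instances is $n\theta-\mathbb E\sum_{t\le n}X_t$.

We write $P_S$ for the Bernoulli instance with means $\boldsymbol\mu^S$. We write $\bar P_G$ and $\bar{\mathbb E}_G$ when $S$ is drawn uniformly among the sets of size $G$. Finally, $d(\cdot,\cdot)$ is the Bernoulli Kullback–Leibler divergence.

## 4 Anytime-Valid Tests for a Target Mean

### 4.1 The Rounded $e$-Process

We replace each reward by $\tilde X_t=\mathbf 1\{V_t\le X_t\}$, where the $V_t$ are fresh uniform variables (Agrawal and Goyal, 2012). Given the past, $\tilde X_t$ is Bernoulli with mean $\mu_{A_t}$. A procedure that sees only rounded rewards therefore has the same law on every instance in $\mathcal P(\boldsymbol\mu)$.

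**Definition 2 (Rounded $e$-Process).** The $e$-value of arm $a$ is
$$E_a(t)=\prod_{i\le t:\,A_i=a}\Big(1+\frac{\theta-\xi}{\xi(1-\xi)}(\tilde X_i-\xi)\Big).$$

This is the generalized Bernoulli $e$-process of Cho et al., with the plug-in mean fixed at $\theta$. When $\theta=1-\xi$, it equals $r^{x_a(t)}$, where $r=\theta/\xi>1$ and the *score* $x_a(t)$ counts successes minus failures.

### 4.2 Episodes and Heights

Let $\theta=1-\xi$. An *episode* pulls one arm until its score falls one below its starting value. The *height* is the current score minus that starting value. By the gambler's ruin formula, an arm with mean $\xi$ reaches height $h$ within an episode with probability
$$\alpha(h)=\frac{r-1}{r^{h+1}-1},\qquad\alpha(\infty)=0 .$$

**Definition 3 (Height Rule).** A *height rule* is a sequence $h_0,h_1,\ldots$ in $\{0,1,\ldots,\infty\}$, possibly drawn at random before sampling begins. Its *level* is $\mathbb E\big[1-\prod_k(1-\alpha(h_k))\big]$.

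## 5 Sampling by Following the Leader

### 5.1 The Algorithm

A *leader* is an arm with the largest $e$-value, and FTL always pulls a leader. When $\theta=1-\xi$, FTL can be run in episodes.

> **Algorithm 1 (FTL with a height rule)**
> 1. Arrange the arms in a uniformly random order.
> 2. For $k=0,1,2,\ldots$, run an episode on the arm in position $1+(k\bmod K)$.
> 3. As soon as the height in episode $k$ equals $h_k$, stop and label the current arm good.

At the start of episode $k=jK+i$, with $0\le i<K$, the first $i$ arms have score $-j-1$ and the rest have score $-j$. The arm being pulled is thus always a leader. Its sampling rule uses neither $G$ nor $\delta$.

### 5.2 Theoretical Guarantees

**Proposition 1 (Error Control).** If the height rule has level at most $\delta$, then Algorithm 1 is $\delta$-correct.

**Theorem 1 (Exact Minimax Optimality).** Let $\theta=1-\xi>\xi$, $K\ge2$ and $\delta\in(0,1)$.

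**(a) Identification.** For every $\delta$-correct procedure with stopping time $\tau$, there is a height rule of level at most $\delta$ for which the stopping time $\tau'$ of Algorithm 1 satisfies
$$\mathcal T_G(\tau')\le\mathcal T_G(\tau)\qquad\text{for all }G=1,\ldots,K\text{ simultaneously}.$$
For each $G$, Algorithm 1 with a suitable height rule attains the infimum of $\mathcal T_G$ over all $\delta$-correct procedures.

**(b) Detection.** For every level-$\delta$ test $\tau$, there is a level-$\delta$ test $\tau'$ that samples with FTL and satisfies
$$\sup_{P\in\mathcal P_G}P(\tau'>t)\le\sup_{P\in\mathcal P_G}P(\tau>t)\qquad\text{for all }t\text{ and }G.$$

**(c) Reward.** For every horizon and every $G$, FTL run without stopping minimizes the worst-case regret over $\mathcal P_G$.

Part (c) is essentially classical. We include it to show that one sampling rule solves all three problems. By (a) and (b), only the stopping rule remains to be designed.

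### 5.3 Brownian Rewards and the Scanning Conjecture

Suppose now that each arm, while sampled, produces a Brownian motion with variance $\sigma^2$ and drift $\theta$ or $\xi$. We choose the time unit so that $(\theta-\xi)^2/(2\sigma^2)=1$. The log $e$-value $\ell_a$ of an arm is its log-likelihood ratio. While the arm is sampled, $\ell_a$ has variance $2$ and drift $+1$ if the arm is good, or $-1$ if it is bad.

Formally, a sampling rule consists of continuous adapted processes $N_a,\ell_a$ started at zero, with each $N_a$ nondecreasing and $\sum_aN_a(t)=t$. Under $P_\emptyset$, the processes $\ell_a+N_a$ are orthogonal martingales with quadratic variations $2N_a$. On $\mathcal F_t$, the measure $P_S$ has density $\prod_{a\in S}e^{\ell_a(t)}$ with respect to $P_\emptyset$. This covers rules that observe one arm at a time, rules that split their effort, and randomized rules.

FTL has a standard construction in this model (Mandelbaum, 1987; see also Ernst et al., 2020). Give each arm its own path, and let $\sigma_a(h)$ be the first time that path falls below $-h$. Almost surely no two of the $\sigma_a$ jump together. At time $\sum_a\sigma_a(h)$ set $N_a=\sigma_a(h)$, and fill each jump by sampling the arm that causes it. This rule treats the arms symmetrically and samples only leaders. At all times, at least $K-1$ of the $\ell_a$ equal their minimum.

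Let $1\le G<K$, $B=K-G$ and $0<\delta<B/K$. For larger $\delta$, a random guess suffices. Define
$$b=\log\frac{B(1-\delta)}{G\delta},\qquad\varphi=\frac{1-\delta}{G}-\frac\delta B,$$
$$T^*=(1-2\delta)\,b+(B-G)\,\varphi,\qquad R^*=B\varphi-\delta b .$$

**Theorem 2 (Simultaneous Optimality in Time and Regret).** Consider any Brownian procedure with $\bar{\mathbb E}_G[\tau]<\infty$ and $\bar P_G(\hat a\notin S)\le\delta$.

**(a)** Its expected time on bad arms satisfies $\bar{\mathbb E}_G\sum_{a\notin S}N_a(\tau)\ge R^*$.

**(b)** If $G\le K/2$, then $\bar{\mathbb E}_G[\tau]\ge T^*$.

**(c)** Let FTL stop when $\max_a\ell_a-\min_a\ell_a=b$ and label the leader. For every $S$ of size $G$, it has error probability $\delta$, expected time $T^*$, and expected time $R^*$ on bad arms.

**(d)** If $G<K/2$ and equality holds in (b), then almost surely the procedure samples only leaders at almost every time before $\tau$.

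**Corollary 1 (The Scanning Conjecture).** Suppose that one of $K$ arms is good, with a uniform prior, and let $\delta<1-1/K$. FTL minimizes the expected time until some arm has posterior probability $1-\delta$. The minimum is
$$(1-2\delta)\log\frac{(K-1)(1-\delta)}{\delta}+(K-2)\Big(1-\frac{K\delta}{K-1}\Big).$$

Indeed, any sampling rule stopped in this way has error probability $\delta$. For FTL, this stopping time is the one in (c).

**Why do the two objectives coincide?** Let $n_+$ and $n_-$ be the expected times spent on a typical good arm and on a typical bad arm. Then
$$\bar{\mathbb E}_G[\tau]=G\,(n_++n_-)+(B-G)\,n_- .\tag{1}$$
The sum $n_++n_-$ is the information separating an instance from one with two arms exchanged. It is smallest when the unlabeled arms finish tied, as they do under FTL. The last term is a multiple of the regret. When good arms are a minority, regret is therefore part of the identification time, with a positive coefficient.

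### 5.4 General Thresholds

We return to rewards in $[0,1]$, with arbitrary $\xi<\theta$. Put
$$D_+=d(\theta,\xi),\qquad D_-=d(\xi,\theta),\qquad s=\max\Big\{\log\frac\theta\xi,\ \log\frac{1-\xi}{1-\theta}\Big\}.$$
For fixed $\xi$, we have $s=O(\theta-\xi)$ as $\theta\downarrow\xi$.

*Blocked FTL* runs Algorithm 1 with each pull replaced by a block of pulls. A block ends when the arm's log $e$-value has moved by at least $\eta=s^{1/3}/2$. The direction of the move, after a randomization given in Appendix B.5, counts as a success or a failure.

**Theorem 3 (Arbitrary Thresholds).** Let $K\ge2$ and $0<\delta\le1/4$, and evaluate $T^*$ and $R^*$ at $G=1$.

**(a)** If $(K-1)D_+\ge D_-$, the infimum over $\delta$-correct procedures satisfies
$$\frac{T^*-R^*}{D_+}+\frac{R^*}{D_-}\ \le\ \inf\mathcal T_1\ \le\ \frac{\log(K/\delta)+s}{D_+}+\frac{(K-1)(1+s)}{D_-}.$$
FTL stopped when an $e$-value reaches $K/\delta$ satisfies the upper bound.

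**(b)** If $s\le1$, then for every $\delta$-correct procedure $\tau$ there is a $\delta$-correct blocked FTL procedure $\tau'$ with
$$\mathcal T_1(\tau')\le\exp(6s^{2/3})\,\mathcal T_1(\tau).$$

As $\delta\to0$, both sides of (a) are asymptotic to $\log(1/\delta)/d(\theta,\xi)$, the rate in Cho et al. The factor in (b) depends on neither $K$ nor $\delta$.

## 6 Numerical Values

The table evaluates Theorem 2 at $G=1$ and $\delta=0.05$, in units of $2\sigma^2/(\theta-\xi)^2$. No simulation is involved.

| $K$ | First-order term $\log(1/\delta)$ | Optimal time $T^*$ | Time on bad arms $R^*$ |
|---|---|---|---|
| 4 | 3.00 | 5.51 | 2.60 |
| 10 | 3.00 | 12.18 | 8.24 |
| 20 | 3.00 | 22.35 | 17.71 |
| 100 | 3.00 | 99.84 | 93.62 |

With ten arms, most of the optimal stopping time is already spent on bad arms.

## 7 Conclusions and Future Directions

In the models above, the rule that maximizes reward is also exactly the best rule for finding a good arm, at any given confidence level. Our results concern the first good label and a specified target mean, and our procedures do not label arms as bad. We do not know whether Theorem 2(b) holds for $G>K/2$. Exact optimality for later labels and for unequal means also remains open.

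# Appendix

## A Notation

The following notation is used when $\theta=1-\xi$. Here $x\in\mathbb Z^K$, $e_a$ is the $a$-th unit vector, and $U:\mathbb Z^K\to\mathbb R$.

- $J_aU(x)=U(x-e_a)$ is the value of $U$ after a failure of arm $a$.
- $M_aU(x)=\xi U(x+e_a)+(1-\xi)U(x-e_a)$ is its mean under $P_\emptyset$ after a pull of arm $a$.
- $FU=\max_aM_aU$ and $U^+=\max(U,0)$.
- $c_G(x)=\binom KG^{-1}\sum_{|S|=G}\prod_{a\in S}r^{x_a}$.

The operators $J_a$ and $M_a$ all commute and preserve order. The density of $\bar P_G$ with respect to $P_\emptyset$ at time $t$ is $c_G(x(t))$.

## B Proofs

### B.1 Preliminary Lemmas

Let $\mathcal C$ be the set of functions $U:\mathbb Z^K\to\mathbb R$ that are symmetric, nonincreasing in each coordinate, and satisfy
$$\text{(C1)}\quad J_iU(x)\ge J_jU(x),\qquad\text{(C2)}\quad M_iU(x)\ge M_jU(x)$$
whenever $x_i\ge x_j$. This set is a convex cone, contains the constants, and is closed under pointwise limits. By (C2), every leader attains the maximum in $FU$.

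**Lemma 1 (Closure).** We have $-c_G\in\mathcal C$. If $U\in\mathcal C$, then $U^+\in\mathcal C$ and $FU\in\mathcal C$. If $U$ is only symmetric and satisfies (C2), then the same is true of $FU$.

*Proof.* Symmetry and monotonicity are clear in each case. When $x_i=x_j$, symmetry gives equality in (C1) and (C2). So assume $x_i\ge x_j+1$.

With $z_a=r^{x_a}$, write $c_G=A_0+A_1(z_i+z_j)+A_2z_iz_j$, where $A_0,A_1,A_2\ge0$ depend only on the other coordinates. Then
$$J_jc_G-J_ic_G=A_1(1-1/r)(z_i-z_j)\ge0 .$$
Since $\xi r+(1-\xi)/r=1$, we also have $M_ac_G=c_G$ for every $a$. Hence $-c_G\in\mathcal C$.

For $U^+$, (C1) is immediate. Because $U(x+e_a)\le U(x-e_a)$,
$$M_a(U^+)=\max\{0,\ (1-\xi)J_aU,\ M_aU\}.$$
Each entry is at least as large for $a=i$ as for $a=j$, which gives (C2).

For $FU$, let $k$ be a leader at $x$, so that $k\ne j$. Arm $k$ is still a leader at $x\pm e_j$, so $FU=M_kU$ at those two points. At the points $x\pm e_k$, coordinate $i$ is still at least coordinate $j$. Therefore, with $O$ standing for either $J$ or $M$,
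$$O_jFU(x)=O_jM_kU(x)=M_kO_jU(x)\le M_kO_iU(x)=O_iM_kU(x)\le O_iFU(x).$$
The case $O=M$ uses only (C2), which proves the last claim. ∎

**Lemma 2 (Mixing).** Let $\Omega$ be a compact metric space. Let $f_i:\Omega\to[0,\infty]$ be countably many lower semicontinuous functions, and let $y_i\in[0,\infty)$. Suppose that for every finite index set and all positive weights $w_i$ on it, some $\omega$ satisfies $\sum w_if_i(\omega)\le\sum w_iy_i$. Then some probability measure $\rho$ on $\Omega$ satisfies $\int f_i\,d\rho\le y_i$ for all $i$.

*Proof.* The probability measures on $\Omega$ form a weakly compact set, on which each map $\rho\mapsto\int f_i\,d\rho$ is lower semicontinuous. By the finite intersection property, we may assume that there are finitely many indices.

The set $\mathcal V$ of real vectors that dominate $(\int f_i\,d\rho)_i$ for some $\rho$ is nonempty, closed and convex. If $y\notin\mathcal V$, there is a vector $w$ with $w\cdot y<\inf_{v\in\mathcal V}w\cdot v$. As $\mathcal V$ is closed upward, $w\ge0$. As its elements are nonnegative, the strict inequality persists after a small positive number is added to each weight. This contradicts the hypothesis. ∎

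**Lemma 3 (A Potential for Regret).** For $G\ge1$ and $y\in(0,\infty)^{G+1}$, let
$$W(y)=\int_0^\infty\prod_a\min(1,y_a/v)\,dv .$$
Then $W$ is $C^2$, concave, increasing and homogeneous of degree one. Moreover,
$$y_a^2\,\partial_a^2W(y)=-y_a\chi_a(y),\qquad\text{where }\chi_a(y)=\prod_{i\ne a}\min(1,y_i/y_a)\le1,\tag{2}$$
and $\chi_a(y)=1$ exactly when $y_a=\min_iy_i$. For each index $k$ and each $b\ge0$,
$$W(y)\le\Big(b+\frac1G\Big)y_k+\frac{e^{-b}}G\sum_{a\ne k}y_a,\tag{3}$$
with equality if $y_a=e^by_k$ for all $a\ne k$.

*Proof.* For independent uniform variables $V_a$, we have $W(y)=\mathbb E\min_a(y_a/V_a)$. This gives concavity, monotonicity and homogeneity. Differentiating,
$$\partial_aW(y)=\int_{y_a}^\infty\prod_{i\ne a}\min(1,y_i/v)\,\frac{dv}v .$$
A second differentiation gives (2). For $a\ne a'$,
$$\partial_a\partial_{a'}W(y)=\int_{\max(y_a,y_{a'})}^\infty\prod_{i\ne a,a'}\min(1,y_i/v)\,\frac{dv}{v^2}.$$
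All these derivatives are continuous.

Let $y^*$ have $k$-th coordinate $e^{-b}$ and all other coordinates $1$. Then $\partial_kW(y^*)=b+1/G$, and $\partial_aW(y^*)=e^{-b}/G$ for $a\ne k$. Concavity and homogeneity give $W(y)\le\nabla W(y^*)\cdot y$, with equality on the ray through $y^*$. ∎

### B.2 Proof of Proposition 1

By rounding, we may take the arms to be Bernoulli. Condition on the order of the arms and on the heights, and give each episode its own independent stream of rewards.

A false label requires that, for some episode $k$ assigned to a bad arm, the stream reaches height $h_k$ before height $-1$. The probability of this event increases with the arm's mean, so it is at most $\alpha(h_k)$. By independence, a false label has probability at most $1-\prod_k(1-\alpha(h_k))$. Averaging proves the claim.

Under $P_\emptyset$ every episode ends and these bounds are equalities. Thus the level equals $P_\emptyset(\tau<\infty)$. ∎

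### B.3 Proof of Theorem 1

**Proof Sketch.** Lemma 1 shows that FTL minimizes every positive combination of the false alarm probability and the delays. Lemma 2 turns this into domination of any given procedure.

**Step 1: Reduction to Bernoulli arms.** For any procedure, the worst case over $\mathcal P_G$ is at least the average under $\bar P_G$. For FTL with rounding, a random order and a symmetric stopping rule, the two are equal. It therefore suffices to compare procedures under $\bar P_G$. Under $P_\emptyset$ the scores form a controlled Markov chain with transition operators $M_a$, and
$$\bar P_G(\tau>t)=\mathbb E_\emptyset\big[c_G(x(t));\ \tau>t\big].$$

**Step 2: Finitely many delay terms.** Fix $\lambda\ge0$ and weights $w_{G,t}\ge0$ for $t<n$, and put $C_t=\sum_Gw_{G,t}c_G$. Consider the problem of minimizing
$$\lambda P_\emptyset(\tau<\infty)+\sum_{t<n}\sum_Gw_{G,t}\,\bar P_G(\tau>t).\tag{4}$$
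From time $n$ on, it is optimal never to stop. By backward induction, the least remaining cost at time $t$ is $\lambda-U_t$, where
$$U_n=\lambda,\qquad U_t=(FU_{t+1}-C_t)^+ .$$
Lemma 1 gives $U_t\in\mathcal C$ for all $t$. Hence (4) is minimized by FTL, stopped at the first $t<n$ with $U_t(x(t))=0$. Each set $\{U_t=0\}$ is symmetric and closed upward.

**Step 3: Proof of (b).** Let $\Omega$ be the set of sequences of symmetric, upward-closed subsets of $\mathbb Z^K$. It is compact in the product topology. Each element defines a stopping time for FTL, namely the first $t$ at which $x(t)$ lies in the $t$-th set.

On $\Omega$, each probability $\bar P_G(\tau>t)$ depends on finitely many coordinates and is continuous. The probability $P_\emptyset(\tau<\infty)$ is a supremum of such functions and is lower semicontinuous. By Step 2, Lemma 2 applies with $y$ equal to the corresponding probabilities for the given test. We obtain a randomized rule $\tau'$ with $P_\emptyset(\tau'<\infty)\le\delta$ and $\bar P_G(\tau'>t)\le\bar P_G(\tau>t)$ for all $t$ and $G$.

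It remains to check the level when some means are strictly below $\xi$ and none is above. Run FTL on such an instance and on $P_\emptyset$, generating both $t$-th rewards from one uniform variable. Each run changes a largest score, and the increment in the first run is no larger than in the second. By induction, the sorted scores in the first run are coordinatewise at most those in the second. If the first run stops, so does the second. Hence $\tau'$ has level $\delta$.

**Step 4: Expected delays.** Fix $\lambda\ge0$ and weights $w_G\ge0$, and put $C=\sum_Gw_Gc_G$. Consider the cost
$$\lambda P_\emptyset(\tau<\infty)+\sum_Gw_G\,\bar{\mathbb E}_G[\tau].\tag{5}$$
The iterates $U^{(0)}=\lambda$ and $U^{(n+1)}=(FU^{(n)}-C)^+$ decrease to a limit $U\in\mathcal C$, with $0\le U\le\lambda$ and $U=(FU-C)^+$. By Step 2, every procedure has cost at least $\lambda-U^{(n)}(0)$ for each $n$, and so at least $\lambda-U(0)$.

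Let FTL stop at the first time $\tau'$ at which $U(x(t))=0$. Before that time, $\lambda-U=C+M_a(\lambda-U)$ for the pulled arm $a$. Therefore
$$\lambda-U(0)=\mathbb E_\emptyset\Big[\sum_{t<\tau'\wedge n}C(x(t))+(\lambda-U)(x(\tau'\wedge n))\Big]\ge\mathbb E_\emptyset\sum_{t<\tau'\wedge n}C(x(t))+\lambda P_\emptyset(\tau'\le n).$$
Letting $n\to\infty$ shows that this rule minimizes (5).

**Step 5: Proof of (a).** Now let $\Omega$ be the compact set of symmetric subsets of $\mathbb Z^K$. In Algorithm 1, the sorted scores are determined by the episode number and the height. Stopping on entry into a symmetric set is therefore a height rule: $h_k$ is the least height at which episode $k$ lies in the set.

The functions $P_\emptyset(\tau<\infty)$ and $\bar{\mathbb E}_G[\tau]=\sum_t\bar P_G(\tau>t)$ are lower semicontinuous on $\Omega$. Apply Step 4 and Lemma 2, omitting any $G$ for which the given procedure has infinite expectation. This proves the following statement.

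> $(\ast)$ For every procedure with $P_\emptyset(\tau<\infty)\le\delta$, some height rule of level at most $\delta$ satisfies $\bar{\mathbb E}_G[\tau']\le\bar{\mathbb E}_G[\tau]$ for all $G$.

With Step 1 and Proposition 1, this gives the first claim. The minimizer in Step 4 does not depend on the competitor. For a single $G$, we may therefore apply Lemma 2 with $y=(\delta,\inf\mathcal T_G)$, which shows that the infimum is attained.

**Step 6: Proof of (c).** Let $g_a$ be the part of the sum defining $c_G$ that comes from sets containing $a$, and let $g=\max_ag_a$. Under $\bar P_G$, the expected number of pulls of good arms up to time $n$ is $\sum_{t<n}\mathbb E_\emptyset\,g_{A_{t+1}}(x(t))$.

The difference $g_i-g_j$ is a nonnegative multiple of $r^{x_i}-r^{x_j}$, so every leader maximizes $g_a$. If $x_i>x_j$ and $k$ is a leader, then at $x$,
$$M_jg=M_jg_k=g_k=M_ig_k\le M_ig .$$
Thus $g$ is symmetric and satisfies (C2). By Lemma 1, so do the functions $Q_0=0$ and $Q_{n+1}=g+FQ_n$. A leader maximizes both terms of $g_a+M_aQ_n$. Hence $Q_n$ is the optimal value with $n$ pulls left, and FTL attains it. ∎

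### B.4 Proof of Theorem 2

**Proof Sketch.** We bound the two terms of (1) separately, and then check that FTL meets both bounds with equality.

Choose $S$ of size $G$, an arm $a\in S$ and an arm $a'\notin S$ uniformly. Then $n_+$ and $n_-$ are the averages of $\mathbb E_SN_a(\tau)$ and $\mathbb E_SN_{a'}(\tau)$. Let $q_+$ and $q_-$ be the averages of $P_S(\hat a=a)$ and $P_S(\hat a=a')$. The error constraint gives
$$q_+\ge p_+:=\frac{1-\delta}G,\qquad q_-\le p_-:=\frac\delta B .$$
Note that $p_+=e^bp_-$, $\varphi=p_+-p_-$ and $b>0$.

**Step 1: Exchanging two arms.** Let $S'=(S\setminus\{a\})\cup\{a'\}$. On $\mathcal F_\tau$, the log-likelihood ratio of $P_S$ to $P_{S'}$ is $\Lambda=\ell_a(\tau)-\ell_{a'}(\tau)$. Optional stopping gives $\mathbb E_S\Lambda=\mathbb E_S[N_a(\tau)+N_{a'}(\tau)]$.

Put $f=b\,(\mathbf 1\{\hat a=a\}-\mathbf 1\{\hat a=a'\})$. We have $\Lambda\ge f+1-e^{f-\Lambda}$, with equality when $\Lambda=f$. Hence
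$$\mathbb E_S[N_a(\tau)+N_{a'}(\tau)]\ge\mathbb E_Sf+1-\mathbb E_{S'}e^f .$$
The triple $(S',a',a)$ has the same distribution as $(S,a,a')$. Averaging gives
$$n_++n_-\ge(b+1-e^{-b})\,q_+-(b+e^b-1)\,q_-\ge b\varphi .\tag{6}$$

**Step 2: Time on a bad arm.** Fix a set $H$ of $G+1$ arms, and put $Y_a=e^{-\ell_a}$ for $a\in H$. Then $Y_a$ is the density process of $P_{H\setminus a}$ with respect to $P_H$. Under $P_H$, the $Y_a$ are orthogonal martingales with $d\langle Y_a\rangle=2Y_a^2\,dN_a$ and $\mathbb E_HY_a(t)^2\le e^{2t}$.

By Euler's identity and (3) with $b=0$,
$$0\le y_a\partial_aW(y)\le W(y)\le\frac1G\sum_iy_i .$$
The stochastic integral in Itô's formula for $W(Y)$ is therefore a martingale. By (2),
$$W(\mathbf 1)-\mathbb E_HW(Y(\tau\wedge t))=\sum_{a\in H}\mathbb E_H\int_0^{\tau\wedge t}Y_a\,\chi_a(Y)\,dN_a .$$
Also $\mathbb E_H[W(Y(t));\tau>t]\le G^{-1}\sum_aP_{H\setminus a}(\tau>t)$, which tends to zero. Letting $t\to\infty$, using $\chi_a\le1$ and changing measure, we obtain
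$$W(\mathbf 1)-\mathbb E_H[W(Y(\tau));\tau<\infty]=\sum_{a\in H}\mathbb E_H\int_0^\tau Y_a\chi_a(Y)\,dN_a\le\sum_{a\in H}\mathbb E_{H\setminus a}N_a(\tau).\tag{7}$$

If $\hat a\in H$, apply (3) with $k=\hat a$. Otherwise apply it with $b=0$. The two cases combine into
$$W(Y(\tau))\le\sum_{a\in H}Y_a(\tau)\Big[\frac1G+b\,\mathbf 1\{\hat a=a\}-\frac{1-e^{-b}}G\,\mathbf 1\{\hat a\in H\setminus a\}\Big].\tag{8}$$
We have $W(\mathbf 1)=(G+1)/G$, and $\tau$ is finite under each $P_{H\setminus a}$. So (7) and (8) give
$$\sum_{a\in H}\mathbb E_{H\setminus a}N_a(\tau)\ge\sum_{a\in H}\Big[\frac{1-e^{-b}}G\,P_{H\setminus a}(\hat a\in H\setminus a)-b\,P_{H\setminus a}(\hat a=a)\Big].$$
The map $(H,a)\mapsto(H\setminus a,a)$ is a bijection onto the pairs consisting of a set of size $G$ and an arm outside it. Averaging over $H$ therefore gives
$$n_-\ge(1-e^{-b})\,q_+-b\,q_-\ge\varphi-bp_- .\tag{9}$$

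**Step 3: Proof of (a) and (b).** Multiplying (9) by $B$ gives (a). If $B\ge G$, then (1), (6) and (9) give
$$\bar{\mathbb E}_G[\tau]\ge Gb\varphi+(B-G)(\varphi-bp_-)=b\,(Gp_+-Bp_-)+(B-G)\varphi=T^* .$$

**Step 4: Proof of (c).** For the stated procedure, and for $a\in S$ and $a'\notin S$,
$$\mathbb E_S[(N_a+N_{a'})(\tau\wedge t)]=\mathbb E_S[(\ell_a-\ell_{a'})(\tau\wedge t)]\le b .$$
Hence $\mathbb E_S\tau<\infty$.

At time $\tau$, the labeled arm leads by $b$ and all other arms are tied. The posterior odds that it is good are $Ge^b/B=(1-\delta)/\delta$. So the error probability is $\delta$, and $q_\pm=p_\pm$.

The same description of the final state shows that $\Lambda=f$ in Step 1 and that (8) is an equality. A sampled arm has the smallest $Y_a$ in every set $H$ that contains it, so (7) is also an equality. Thus (6) and (9) hold with equality. By symmetry, the resulting averages are the values for every $S$.

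**Step 5: Proof of (d).** If $B>G$, equality in (b) forces equality in (9), and hence in (7) for every $H$. So $\chi_a(Y)=1$ almost everywhere with respect to $dN_a$ before $\tau$. All the measures $P_S$ are equivalent on bounded time intervals, so this holds under each of them. The sampled arm thus leads every set of $G+1$ arms that contains it, and is therefore a leader. ∎

### B.5 Proof of Theorem 3

**Proof Sketch.** We embed a given procedure in the Brownian model, where Theorem 2 applies. For (b), we then simulate it with symmetric Bernoulli arms, improve it with $(\ast)$, and simulate those arms by blocks.

**Step 1: The upper bound in (a).** The $e$-value of a bad arm is a nonnegative supermartingale. Ville's inequality and a union bound show that the threshold $K/\delta$ is $\delta$-correct.

Give each arm its own infinite stream of rounded rewards, so that its log $e$-value is a random walk with steps bounded by $s$. By Wald's identity, the good arm reaches $\log(K/\delta)$ after at most $(\log(K/\delta)+s)/D_+$ pulls on average.

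Let $-m$ be the minimum of the good arm's whole walk. The reciprocal of its $e$-value is a martingale, so $P(m\ge u)\le e^{-u}$ and $\mathbb Em\le1$. A bad arm is never pulled again once its walk falls below $-m$. Given $m$, this takes at most $(m+s)/D_-$ pulls on average. Summing over the arms gives the bound.

**Step 2: Brownian embedding.** Take a $\delta$-correct procedure with $\bar{\mathbb E}_1[\tau]<\infty$; for other procedures there is nothing to prove. To imitate a pull, sample a Brownian arm until $\ell_a$ rises by $\log(\theta/\xi)$ or falls by $\log((1-\xi)/(1-\theta))$.

For a good arm, it rises with probability $\theta$ and the mean duration is $D_+$. For a bad arm, it rises with probability $\xi$ and the mean duration is $D_-$. We obtain a Brownian procedure with duration $\tau^{\rm Br}$ and the same error probabilities. In terms of its quantities $n_\pm$,
$$\bar{\mathbb E}_1[\tau]=\frac{n_+}{D_+}+\frac{(K-1)n_-}{D_-}=\frac{n_++n_-}{D_+}+\Big(\frac{K-1}{D_-}-\frac1{D_+}\Big)n_- .$$
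Inequalities (6) and (9) now give the lower bound in (a).

For $\delta\le1/4$, we have $b\ge\log3$ and $\varphi\ge1/2$. So $T^*\ge\frac12\log3+\frac{K-2}2\ge K/4$, and Theorem 2(b) yields
$$K/4\le\bar{\mathbb E}_1[\tau^{\rm Br}]\le\max(D_+,D_-)\,\bar{\mathbb E}_1[\tau].\tag{10}$$

**Step 3: Simulation with symmetric arms.** Let $\eta=s^{1/3}/2\le1/2$, $\xi_\eta=1/(1+e^\eta)$ and $\kappa(u)=u\tanh(u/2)$. Cut each Brownian path into pieces at its successive moves of $\pm\eta$. A piece has mean duration $\kappa(\eta)$. It ends upward with probability $\xi_\eta$ for a bad arm and $1-\xi_\eta$ for a good arm.

The likelihood ratio of a piece depends only on its direction. Given the direction, its law is therefore the same for good and bad arms. A learner whose arms are Bernoulli with means $\xi_\eta$ and $1-\xi_\eta$ can thus generate one piece per pull. It runs the Brownian procedure, pulling an arm whenever more of that arm's path is needed. Let $\tau^{\rm sym}$ be its number of pulls. Its probability of stopping under $P_\emptyset$ is at most $\delta$.

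At termination, each arm has at most one unfinished piece. The function $\psi(u)=\eta^2-u^2$ satisfies $\psi''\pm\psi'\le-1$ on $[-\eta,\eta]$. By the strong Markov property and Dynkin's formula, the rest of each unfinished piece has mean duration at most $\eta^2$. Wald's identity and (10) give
$$\kappa(\eta)\,\bar{\mathbb E}_1[\tau^{\rm sym}]\le\bar{\mathbb E}_1[\tau^{\rm Br}]+K\eta^2\le(1+4\eta^2)\,\bar{\mathbb E}_1[\tau^{\rm Br}].\tag{11}$$
By $(\ast)$ at threshold $\xi_\eta$, some height rule of level at most $\delta$ needs no more pulls on average than $\tau^{\rm sym}$.

**Step 4: Simulation by blocks.** Let $\pi(\mu)$ be the probability that a block ends upward when the arm has mean $\mu$. By coupling, $\pi$ is nondecreasing. Write $\pi_0=\pi(\xi)$ and $\pi_1=\pi(\theta)$. A change of measure gives
$$\pi_1\ge e^\eta\pi_0,\qquad1-\pi_1\le e^{-\eta}(1-\pi_0).$$

Let $\gamma$ be the increasing affine function with $\gamma(\pi_0)=\xi_\eta$ and $\gamma(\pi_1)=1-\xi_\eta$. The two inequalities say that $\gamma(0)\ge0$ and $\gamma(1)\le1$. Report a success with probability $\gamma(1)$ after an upward block and $\gamma(0)$ after a downward block.

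Arms with means $\xi$ and $\theta$ now behave as the symmetric arms of Step 3. Every bad arm has success probability at most $\xi_\eta$. By Proposition 1, blocked FTL with the height rule of Step 3 is $\delta$-correct.

The likelihood ratio $L$ of a block lies in $[e^{-\eta-s},e^{\eta+s}]$ and has mean one for an arm with mean $\xi$. Among such variables, the mean of a convex function is largest for the law supported on the two endpoints. Hence $\mathbb E_\xi[L\log L]$ and $\mathbb E_\xi[-\log L]$ are both at most $\kappa(\eta+s)$. By Wald's identity, a block on an arm of mean $\xi$ or $\theta$ has mean length at most $\kappa(\eta+s)/\min(D_+,D_-)$.

**Step 5: Collecting the factors.** With (10) and (11), Step 4 gives
$$\mathcal T_1(\tau')\le\frac{\kappa(\eta+s)}{\kappa(\eta)}\,(1+4\eta^2)\,\frac{\max(D_+,D_-)}{\min(D_+,D_-)}\,\mathcal T_1(\tau).$$
Since $\kappa(u)/u^2$ is decreasing, the first factor is at most $(1+s/\eta)^2\le\exp(4s^{2/3})$. The second is at most $\exp(s^{2/3})$.

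For the third, let $L\in[e^{-s},e^s]$ be the likelihood ratio of a single pull. Then
$$D_+=\mathbb E_\xi[L\log L-L+1],\qquad D_-=\mathbb E_\xi[L-1-\log L].$$
Both integrands and their first derivatives vanish at $L=1$, and their second derivatives are $1/L$ and $1/L^2$. The third factor is therefore at most $e^s\le\exp(s^{2/3})$. Multiplying the three bounds proves (b). ∎
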